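# $\sqrt K$ Views Are Sufficient for Determining a Shallow ReLU Representation with $K$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations built from ReLUs, including those with a B-spline wavelet activation, are used for sparse-view computed tomography (CT). We ask how many views determine such a representation. For one hidden layer on a square image, the answer is of order $\sqrt K$, far below the number of parameters. Any set of more than $4\sqrt{K+1}+6$ view angles determines every network with $K$ ReLU neurons, with no separation or genericity assumption, and no set of at most $\sqrt{2K}-1$ angles does. On the $d$-dimensional cube the sharp order is $K^{1/d}$, for every set of directions in general position. We then show that minimizing the variation norm does not inherit this guarantee: for every finite set of views, it fails to recover a single wavelet neuron whose scale parameter is large. Finally, with arbitrary angles the number of views required grows exponentially with depth. A nonzero network with three hidden layers and 25 neurons is invisible to 100 equally spaced views.

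## 1 Introduction

An implicit neural representation (INR) stores an image as a neural network whose input is a spatial coordinate. In sparse-view CT, the network is trained so that its line integrals match those measured in a small number of directions. Finitely many directions never determine an arbitrary function (Smith et al., 1977). Any guarantee must therefore come from the architecture, or from the rule that selects among networks fitting the data.

Consider a shallow ReLU network on the cube $Q=[0,1]^d$, $d\ge2$,

$$
f(x)=f_0(x)+\sum_{i=1}^K v_i\,\sigma(w_i\cdot x-b_i),\qquad \sigma(t)=\max\{0,t\},\tag{1}
$$

where $f_0$ is affine. Shenouda, Zhou and Nowak (2024) tie ReLUs in groups of seven to obtain the B-spline wavelet of Chui and Wang (1992),

$$
\psi(t)=\frac16\sum_{j=0}^6\alpha_j\,\sigma(t-j/2),\qquad(\alpha_j)=(1,-8,23,-32,23,-8,1).\tag{2}
$$

They call networks with this activation BW-ReLU networks. Each BW-ReLU neuron consists of seven ReLUs. Conversely, as they observe, each ReLU on a bounded domain is one BW-ReLU neuron, because

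$$
\sigma(t)=(6/\delta)\,\psi(\delta t)\qquad\text{for }\delta>0,\ t\le 1/(2\delta).\tag{3}
$$

They fit BW-ReLU networks with three hidden layers to 100 equally spaced views of a rectangular image. Networks with equal training loss give different images, and they propose keeping the one with the smallest variation norm.

This raises a question that comes before training: *when do the views determine the network, and when they do, does the variation norm find it?* We study it for complete, noiseless projections. Our contributions are:

1. **A sharp sampling theorem for shallow networks.** On the cube, $\Theta(K^{1/d})$ views are necessary and sufficient to determine all ReLU or BW-ReLU networks with $K$ neurons. In the plane, this holds for every choice of angles.
2. **A limit on selection by variation norm.** A wavelet neuron of scale $c$ has variation norm $16c$. Its CT data are matched exactly by networks whose norm stays bounded as $c\to\infty$.
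3. **The cost of depth.** For $L$ hidden layers of width $K$ on the square, any set of more than $4(2K+1)^L$ views suffices. Roughly $K^{L-1}$ equally spaced views can fail.

## 2 Related Works

Najaf and Ongie (2024) began a sampling theory for INRs. They consider low-pass Fourier data and shallow networks with a Fourier features layer. They prove exact recovery at width one by a modified weight decay, and conjecture that a frequency cutoff linear in the width suffices for well-separated neurons. Fixed finite sets of point samples cannot identify shallow ReLU networks (Xia and Xu, 2025; Sarangi et al., 2026).

In tomography, any $k+1$ views determine a planar set of $k$ points (Rényi, 1952). Regular polygons show that a linear count is needed for arbitrary angles, and give the standard counterexamples for convex bodies (Gardner and McMullen, 1980). Well-chosen angles do much better for point sets (Matoušek et al., 2008). Moment methods recover polygons and other images of finite complexity from a number of views linear in the number of vertices or spikes (Milanfar et al., 1995; Maravić and Vetterli, 2002). Dimension counting leads to a number of generic measurements linear in the number of parameters (Sontag, 2002; Amir et al., 2023). We know of no earlier bound for networks that is sublinear in $K$, even for generic views.

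Our proofs borrow several ideas. Gravin et al. (2012) used the vertex formula of Brion (1988) to recover polytopes from moments. Our counting lemma is an instance of the easy direction of the duality between chains and antichains (Greene, 1976), and our induction over slices is in the spirit of Loomis and Whitney (1949). The results on depth use Rényi's argument at extreme points and the folding idea of Montúfar et al. (2014).

## 3 Determining Shallow Networks from Few Views

A *view* is a nonzero vector $u\in\mathbb R^d$, considered up to scaling. The corresponding projection of $f$ is

$$
X_uf(y)=\int_{\mathbb R}(f\mathbf 1_Q)(y+tu)\,dt,\qquad y\in u^\perp .
$$

Projections are identified when they agree almost everywhere. A set $U$ of views *determines* a class of functions if any two members with the same projections for all $u\in U$ agree on $Q$. We say $U$ is in *general position* if any $d$ or fewer of its views are linearly independent. In the plane this only means that the views are distinct. The bounds in this section transfer to any box by an affine change of variables.

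Since $\sigma(-t)=\sigma(t)-t$, we can merge terms in (1) until every $v_i$ is nonzero and the hyperplanes $\{w_i\cdot x=b_i\}$ are distinct and meet the interior of $Q$. We call these hyperplanes the *kinks* of $f$, and their number its *width*. They depend only on $f$, because they are where its gradient jumps.

A *ghost* for $U$ is a function that is not identically zero on $Q$ and has $X_uf=0$ for all $u\in U$. The difference of two distinct networks with the same data is a ghost, so we need to know how narrow a ghost can be. We begin with a construction.

**Proposition 3.1.** *For any set $U$ of $n\ge1$ views, the network*

$$
f(x)=\sum_{w\in\{1,\dots,n+1\}^d}\ \prod_{j=1}^d(-1)^{w_j}\binom{n}{w_j-1}\ \prod_{u\in U}(w\cdot u)\ \sigma(1-w\cdot x)\tag{4}
$$

*is a ghost. Its width is at most $(n+1)^d$.*

The proof is in Appendix A. Our main theorem says that this order cannot be improved, however the neurons are adapted to the views.

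**Theorem 3.2.** *Let $U$ be a set of $n$ views in general position, and let $f$ be a shallow network of width $K$ that is a ghost for $U$.*

*(a) If $d=2$ and $n\ge11$, then $K\ge (n-2)(n-10)/8$.*

*(b) If $d\ge3$ and $n\ge n_d$, then $K\ge\beta_d\,n^d$. The constants $n_d$ and $\beta_d>0$ depend only on $d$.*

The proof is in Appendix B. In the plane, the idea is as follows. A kink leaves a singularity in each projection at the points where it meets the boundary of the square. To hide this singularity from $k$ views, the network can pass $k$ more kinks through the same point. Alternatively, it can place another singularity at the opposite end of the ray. The second option cannot do all the work. Each view matches boundary points monotonically, and $n$ disjoint monotone matchings leave order $n^2$ points unmatched in total.

**Corollary 3.3.** *Let $K\ge1$ and let $U$ be a set of $n$ views in general position.*

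*(a) If $d=2$ and $n>4\sqrt{K+1}+6$, then $U$ determines the shallow ReLU networks with $K$ neurons. For $d\ge3$, the same holds when $n\ge C_dK^{1/d}$, with $C_d$ depending only on $d$. For BW-ReLU networks, replace $K$ by $7K$ in these bounds.*

*(b) If $n\le(2K)^{1/d}-1$, then $U$ determines neither the ReLU nor the BW-ReLU networks with $K$ neurons.*

*Proof.* The difference of two networks of width at most $K$ has width at most $2K$. Part (a) follows from Theorem 3.2, using $(n-2)(n-10)=(n-6)^2-16$. For (b), write (4) as the difference of two sums of at most $K$ terms, and apply (3). ∎

For example, any 100 views determine all shallow networks on a rectangle with 551 ReLUs. Any 190 views determine all those with 300 BW-ReLU neurons.

The shape of the domain matters. Let $n$ be even and let $\nu_k$ be the unit vector at angle $\pi k/n$. The function $\sum_{k=0}^{n-1}(-1)^k|\nu_k\cdot x|$ is odd under reflection in $n$ equally spaced lines. On a disk centered at the origin, it is therefore a ghost of width $n$ for the $n$ views perpendicular to those lines. So Theorem 3.2(a) is false on the disk.

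Some assumption on the views is also needed when $d\ge3$. If they all lie in a coordinate 2-plane, the planar ghost (4), extended constantly in the other variables, has width at most $(n+1)^2$.

## 4 Variation Norm and Exact Recovery

After merging terms as above, the variation norm of (1) is

$$
\|f\|_{\mathcal V}=\sum_i|v_i|\,\|w_i\|_2 .
$$

The affine part is not penalized. Consider a single BW-ReLU neuron with scale parameter $c$,

$$
g_c(x)=\psi\big(c(w\cdot x-b)\big),\qquad\|w\|_2=1.
$$

It has height $5/6$. When its seven kinks meet the interior of the square, $\|g_c\|_{\mathcal V}=16c$.

By Theorem 3.2, every other shallow network with the same $n\ge11$ projections has width at least $(n-2)(n-10)/8-7$. Choosing the narrowest fit therefore recovers $g_c$ from any 18 views, at every scale. Choosing the fit of smallest norm does not.

**Theorem 4.1.** *Let $d=2$ and let $U$ be any finite set of views. Suppose the line $w\cdot x=b$ meets the interior of $Q$, avoids its corners, and is parallel to no view. There is a constant $C$, independent of $c$, such that for all large $c$:*

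*(a) Some shallow network $h_c$ has $X_uh_c=X_ug_c$ for all $u\in U$ and $\|h_c\|_{\mathcal V}\le C$.*

*(b) Every shallow network $f$ with $\|f\|_{\mathcal V}\le C$ has $\sup_Q|f-g_c|\ge1/3$.*

The proof is in Appendix C. A kink at angle $1/c$ from a view leaves a singularity in that view which is about $c$ times its weight. Such kinks can imitate $g_c$ cheaply.

The network $h_c$ has boundedly many neurons with bounded weights. By (3), part (a) therefore also holds among BW-ReLU networks, with the norm computed from the weights as in Shenouda et al. (2024). The theorem does not contradict their experiments. It shows that their rule can discard a thin feature which the data identify among narrow networks.

## 5 Depth and Equally Spaced Views

We now consider fully connected networks on the square, with biases and an affine output layer.

**Theorem 5.1.** *Let $d=2$.*

*(a) Any set of more than $4(2K+1)^L$ views determines the ReLU networks with $L$ hidden layers of width at most $K$. For BW-ReLU networks, replace $K$ by $7K$ in the bound.*

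*(b) Let $L\ge2$, let $m\ge2$ be even, and let $U$ consist of $m^{L-1}$ equally spaced views. Then $U$ has a ghost computed by a network with $L$ hidden layers, of widths $m+2$ for the first, $2$ for the last, and $m+1$ for the others. The activation can be $\sigma$ or $\psi$.*

The proof is in Appendix D. Taking $m=10$ and $L=3$ gives a ghost with $12+11+2=25$ neurons for 100 equally spaced views. This fits well within the three hidden layers of width 300 used by Shenouda et al. (2024). By Theorem 3.2, a shallow ghost for the same views needs at least 1103 ReLUs.

## 6 Conclusion

On a box, a shallow ReLU or BW-ReLU network with $K$ neurons is determined by order $K^{1/d}$ views, and this order is optimal. The guarantee does not extend to minimization of the variation norm, and it deteriorates exponentially with depth. Our results concern uniqueness. They rely on singularities of the projections and give no stability under noise or detector sampling. The best constant in Theorem 3.2 remains open, as does the exact exponent of $K$ at fixed depth $L\ge2$, which lies between $L-1$ and $L$.

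## Appendix A: Proof of Proposition 3.1

Fix $u\in U$ and define the $C^1$ function

$$
\Phi_u(x)=-\frac12\sum_{w}\ \prod_{j=1}^d(-1)^{w_j}\binom{n}{w_j-1}\prod_{u'\in U\setminus\{u\}}(w\cdot u')\ \sigma(1-w\cdot x)^2 .
$$

Then $u\cdot\nabla\Phi_u=f$. On a facet $x_j=1$, every term vanishes because $w\cdot x\ge1$. On a facet $x_j=0$, the last factor does not depend on $w_j$. The sum over $w_j$ is then an $n$th difference of a polynomial of degree at most $n-1$, so it vanishes too. Thus $\Phi_u=0$ on $\partial Q$, and $X_uf=0$ by the fundamental theorem of calculus.

The nonzero polynomial $\prod_{u}(w\cdot u)$ has degree $n$, so it cannot vanish on the whole grid $\{1,\dots,n+1\}^d$. The hyperplanes $w\cdot x=1$ are distinct and meet the interior of $Q$. Hence $f$ has a kink and is not zero. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Monotone matchings

Let $X$ and $Y$ be finite linearly ordered sets. An *increasing matching* is a subset $M\subset X\times Y$ whose elements can be listed with both coordinates strictly increasing. It leaves $|X|+|Y|-2|M|$ points unmatched.

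**Lemma B.1.** *Let $M_1,\dots,M_N$ be increasing matchings such that each pair belongs to at most $\lambda$ of them. Let $D=\sum_k(|X|+|Y|-2|M_k|)$. For every real $\mu$ with $0\le\mu\le|X|+|Y|$,*

$$
D\ge N\mu-\lambda(\mu^2+1)/2 .
$$

*Proof.* By symmetry, take $X=\{1,\dots,A\}$ and $Y=\{1,\dots,A+e\}$ with $e\ge0$. Fix $0\le j\le A$. The quantity $\min(x,y)$ strictly increases along a matching, so each $M_k$ has at most $A-j$ pairs with $\min(x,y)\le A-j$. There are $j(j+e)$ other pairs in $X\times Y$. Hence

$$
\sum_k|M_k|\le N(A-j)+\lambda j(j+e).
$$

With $\nu=e+2j$, this gives

$$
D\ge N\nu-\lambda(\nu^2-e^2)/2.\tag{5}
$$

If $\mu\le e$, take $j=0$. Otherwise $\mu$ is a convex combination of two consecutive values of $\nu$. These differ by 2, so the same combination of their squares is at most $\mu^2+1$. Averaging (5) proves the claim. ∎

### B.2 The square

Let $p\in\partial Q$ not be a corner. Use orthonormal coordinates $(t,r)$ centered at $p$, with $t$ along the side and $r$ pointing inward. Up to an affine function, the terms of $f$ whose kinks pass through $p$ are $\gamma_i\sigma(t+a_ir)$, with distinct $a_i$ and nonzero $\gamma_i$. Let $\deg p$ be their number. A view $u$ not parallel to the side is proportional to $(\rho_u,1)$, and we define

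$$
J_p(u)=\sum_i\frac{\gamma_i}{\rho_u+a_i}\tag{6}
$$

whenever no denominator vanishes. An empty sum is zero.

**Lemma B.2.** *Let a line $\Lambda$ parallel to $u$ meet $\partial Q$ in exactly two points $p,q$, neither a corner. Suppose $\Lambda$ is not a kink. Parametrize the parallel lines by their signed distance $s$ from $\Lambda$. Near $s=0$,*

$$
X_uf(s)=P(s)+\big(\kappa_pJ_p(u)+\kappa_qJ_q(u)\big)\sigma(s)^2,
$$

*where $P$ is a polynomial of degree at most two and $\kappa_p,\kappa_q$ are nonzero constants independent of $f$.*

*Proof.* The endpoints $p(s),q(s)$ of the chord are affine in $s$ near zero. A term that is affine near $\Lambda$ therefore contributes a polynomial of degree at most two. This covers $f_0$ and all terms whose kinks are parallel to $u$. Any other term $v\sigma(\ell)$ contributes, up to a common sign,

$$
v\,\frac{\sigma(\ell(q(s)))^2-\sigma(\ell(p(s)))^2}{2\,u\cdot\nabla\ell}.
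$$

This is a polynomial near zero unless $\ell(p)=0$ or $\ell(q)=0$. For $\ell=t+a_ir$, the value $\ell(p(s))$ is a nonzero multiple of $s$ that does not depend on $i$. Also $u\cdot\nabla\ell$ is a fixed nonzero multiple of $\rho_u+a_i$. Summing over $i$, and using $\sigma(-s)^2=s^2-\sigma(s)^2$ if needed, gives the term in $J_p(u)$. The endpoint $q$ is handled in the same way. ∎

*Proof of Theorem 3.2(a).* Discard the views parallel to the axes. There remain $N\ge n-2\ge9$ views, which we split into two classes by the sign of $u_1u_2$. Let $S$ be the set of non-corner points of $\partial Q$ that lie on kinks. Let $V$ be $S$ together with the four corners.

**Step 1: $S$ is nonempty.** Suppose it is empty, so that the only possible kinks are the diagonals. After a reflection of the square, at least three views have $u_1u_2<0$. On the triangle $x_1+x_2\le1$, write

$$
f=\theta_0+\theta_1x_1+\theta_2x_2+\theta_3|x_1-x_2|.
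$$

For $y,z>0$ and small $\varepsilon>0$, the mean of $f$ over the chord from $(\varepsilon y,0)$ to $(0,\varepsilon z)$ is

$$
\theta_0+\varepsilon\,\frac{(\theta_1y+\theta_2z)(y+z)+\theta_3(y^2+z^2)}{2(y+z)}.
$$

This vanishes for three ratios $y/z$ and all small $\varepsilon$. So $\theta_0=0$, and the quadratic form in the numerator is identically zero. Setting $z=-y$ gives $\theta_3=0$, and then $\theta_1=\theta_2=0$. The same argument at the opposite corner gives $f=0$ on $Q$, a contradiction.

**Step 2: Few points are unmatched.** For $x\in\partial Q$, let $T_ux$ be the other end of the chord through $x$ parallel to $u$. The map $T_u$ is an involution of $\partial Q$ fixing two opposite corners. Call $p\in V$ *unmatched* for $u$ if $T_up\notin V$, and let $D$ count all such pairs $(p,u)$.

Suppose $p\in S$ is unmatched for $u$. The chord is not a kink, since both ends of every kink lie in $V$. Its other end is not a corner and lies on no kink. Lemma B.2 gives $J_p(u)=0$.

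The rational function of $\rho_u$ in (6) has $\deg p$ distinct simple poles and vanishes at infinity. It therefore has at most $\deg p-1$ real zeros, and $p$ is unmatched for at most $\deg p-1$ views. Each view also leaves at most two corners unmatched. Since each kink has two ends and $S$ is nonempty,

$$
D\le\sum_{p\in S}(\deg p-1)+2N\le2K-1+2N.\tag{7}
$$

**Step 3: Many points are unmatched.** Fix $p\in S$. At most $|V|-3$ points of $V$ lie off the side containing $p$. This bounds both $\deg p$ and the number of views for which $p$ is matched. By Step 2, $N\le2(|V|-3)$. In particular, $N/2\le|V|-2$.

All views in one class fix the same two corners. These split $\partial Q$ into two open arcs. Let $X$ and $Y$ be the points of $V$ on the two arcs, both ordered from the first corner to the second. Then $|X|+|Y|=|V|-2$.

For $u$ in this class, $x\mapsto\det(u,x)$ is strictly monotone along both arcs. So $T_u$ induces an increasing matching of $X$ and $Y$. Each pair determines a direction and hence belongs to at most one of these matchings. Apply Lemma B.1 to each class with $\lambda=1$ and $\mu=N/2$, and add the results:

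$$
D\ge \frac{N^2}2-\Big(\frac{N^2}4+1\Big)=\frac{N^2}4-1 .
$$

With (7), this gives $K\ge N(N-8)/8\ge(n-2)(n-10)/8$. ∎

### B.3 Rational functions vanishing on many hyperplanes

In higher dimensions, the following lemma replaces the bound on the zeros of (6).

**Lemma B.3.** *Let $m\ge2$, let $A\subset\mathbb R^m$ be finite and nonempty, and let*

$$
R(z)=\sum_{a\in A}\frac{\gamma_a}{(z_1-a_1)\cdots(z_m-a_m)},\qquad\gamma_a\ne0 .
$$

*Suppose $R$ vanishes, where defined, on $N$ affine hyperplanes, with repetitions allowed. Assume that their normals have no zero coordinate, and that each point lies on at most $\lambda$ of them. Then $|A|\ge(N/(3\lambda))^m$.*

*Proof.* We use induction on $m$.

**Case 1: $m=2$.** Let $X,Y$ be the coordinate projections of $A$. The lines are graphs of affine bijections $T_k$. Each induces an increasing or decreasing matching $\{(x,y)\in X\times Y:y=T_kx\}$. Let $D$ be the total number of unmatched points. For $x\in X$, let $\deg x$ count the points of $A$ with first coordinate $x$.

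If $T_kx\notin Y$, the residue of $z\mapsto R(z,T_kz)$ at $x$ gives

$$
\sum_{y:\,(x,y)\in A}\frac{\gamma_{(x,y)}}{T_kx-y}=0 .
$$

This allows at most $\deg x-1$ values of $T_kx$, each taken by at most $\lambda$ lines. So $x$ is unmatched at most $\lambda(\deg x-1)$ times. The same argument applies to $Y$, and summing gives $D\le2\lambda|A|-2\lambda$.

A fixed $x$ is matched at most $\lambda|Y|$ times, and $\deg x\le|Y|$. Hence $N\le2\lambda|Y|$, and we may take $\mu=N/(2\lambda)$ in Lemma B.1. Apply that lemma to the increasing matchings, and then to the decreasing ones with the order of $Y$ reversed. Adding gives

$$
D\ge N\mu-\lambda(\mu^2+1)=\frac{N^2}{4\lambda}-\lambda .
$$

Thus $|A|\ge N^2/(8\lambda^2)$, which is enough.

**Case 2: $m\ge3$.** Put $\tau=N/(3\lambda)$, and consider any nonempty slice $A'=\{a\in A:a_j=\alpha\}$. The limit of $(z_j-\alpha)R(z)$ as $z_j\to\alpha$ is a sum $R'$ of the same form, indexed by $A'$, in the other $m-1$ variables.

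Intersect each given hyperplane with $\{z_j=\alpha\}$. The intersections satisfy both assumptions of the lemma. Since $m-1\ge2$, none of the remaining coordinates is constant on an intersection. A dense set of its points therefore avoids all poles in those coordinates. Approaching such a point within the original hyperplane shows that $R'$ vanishes there. By induction, every nonempty slice has at least $\tau^{m-1}$ points.

Within one slice, some coordinate must take at least $\tau$ values. Slicing $A$ along that coordinate gives $|A|\ge\tau\cdot\tau^{m-1}$. ∎

### B.4 The cube

We recall the continuous form of Brion's formula.

**Theorem B.4** (Brion, 1988; see Barvinok, 2008). *Let $P\subset\mathbb R^d$ be a full-dimensional convex polytope. For each vertex $p$, let $C_p$ be the cone generated by $P-p$. Where it converges, $\int_{C_p}e^{\xi\cdot x}dx$ equals a rational function $I_p(\xi)$ whose denominator is a product of forms $\xi\cdot e$, with $e$ an edge direction of $C_p$. Away from the poles,*

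$$
\int_Pe^{\xi\cdot x}\,dx=\sum_pe^{\xi\cdot p}I_p(\xi).
$$

*Proof of Theorem 3.2(b).* Say that a kink *crosses at* $p$ if $p$ is a non-corner point of an edge of $Q$ and the kink meets that edge only at $p$. Let $S$ be the set of all crossing points, and let $V$ be $S$ together with the $2^d$ corners.

**Step 1: A vertex expansion.** For a neuron $\sigma(w\cdot x-b)$, apply Theorem B.4 to $P=\{x\in Q:w\cdot x\ge b\}$, and then apply the operator $w\cdot\nabla_\xi-b$. Treat $f_0$ in the same way with $P=Q$. All vertices of these polytopes lie in $V$, so

$$
\int_Qf(x)e^{\xi\cdot x}\,dx=\sum_{p\in V}e^{\xi\cdot p}R_p(\xi)\tag{8}
$$

with rational functions $R_p$. Every edge of $P$ lies in a 2-face of $Q$. Hence each denominator in (8) is a product of forms $\xi\cdot e$ in which $e$ has at most two nonzero coordinates.

Let $p\in S$, and number the coordinates so that its edge is parallel to the last axis. Only the kinks crossing at $p$ contribute to $R_p$. For such a kink $w_d\ne0$, and

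$$
C_p=\{x:\ w\cdot x\ge0,\ \epsilon_jx_j\ge0\text{ for }j<d\},
$$

where the signs $\epsilon_j$ depend only on the edge. Using $w\cdot x$ as a coordinate in place of $x_d$ gives

$$
\int_{C_p}(w\cdot x)e^{\xi\cdot x}\,dx=\frac{|w_d|}{\xi_d^2}\prod_{j<d}\frac{-\epsilon_j}{\xi_j-(w_j/w_d)\xi_d}.
$$

Consequently,

$$
R_p(z,1)=\pm\sum_{i\text{ crossing at }p}\frac{v_i|w_{id}|}{\prod_{j<d}(z_j-w_{ij}/w_{id})}.\tag{9}
$$

Distinct kinks through $p$ give distinct vectors $(w_{ij}/w_{id})_{j<d}$. So (9) has the form in Lemma B.3, with $m=d-1$.

**Step 2: Each $R_p$ vanishes on many hyperplanes.** Fix $p\in V$. Discard the views with a zero coordinate. By general position there are at most $d(d-1)$ of them.

Also discard each view $u$ for which $p+\mathbb Ru$ meets an edge of $Q$ at a point other than $p$. For a given edge, these views lie in a subspace of dimension at most two. There are at most two of them, since $d\ge3$. As $Q$ has $d2^{d-1}$ edges, at least

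$$
N=n-d(d-1)-d2^d
$$

views remain.

Let $u$ be one of them. The left side of (8) vanishes on $u^\perp$, by Fubini's theorem. No denominator vanishes identically on $u^\perp$, because $u$ has at least three nonzero coordinates. On $u^\perp$, the form $\xi\cdot p$ differs from $\xi\cdot q$ for every other $q\in V$. Exponentials of distinct linear forms are linearly independent over the rational functions. Therefore $R_p$ vanishes on $u^\perp$.

**Step 3: $S$ is nonempty for large $n$.** Each kink $H$ is the affine hull of the vertices of $H\cap Q$, and these lie in $V$. If $S$ is empty, all kinks thus belong to the finite set of hyperplanes spanned by corners. The functions $R_p$ then lie in a finite-dimensional space depending only on $d$, so their numerators have bounded degree. Some $R_p$ is nonzero because $f\ne0$. By Step 2 its numerator has $N$ distinct linear factors, which is impossible for large $n$.

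**Step 4: Counting kinks.** Let $p\in S$. By Step 2, the function (9) vanishes on $N$ hyperplanes $\{z:u\cdot(z,1)=0\}$ whose normals have no zero coordinate. By general position, each point lies on at most $d-1$ of them. Put $\tau=N/(3(d-1))$. Lemma B.3 shows that at least $\tau^{d-1}$ kinks cross at $p$.

Each of these kinks is spanned by $p$ and $d-1$ further points of $V$. Hence $|V|^{d-1}\ge\tau^{d-1}$, and $|S|\ge\tau-2^d$. A kink crosses at no more than $d2^{d-1}$ points. Counting all crossings gives

$$
d2^{d-1}K\ge|S|\,\tau^{d-1}\ge(\tau-2^d)\,\tau^{d-1}.
$$

For large $n$, this proves $K\ge\beta_dn^d$. ∎

## Appendix C: Proof of Theorem 4.1

*Part (a).* All implied constants may depend on $U,w,b$, but not on $c$. The kinks of $g_c$ are the lines $w\cdot x=b+j/(2c)$ for $0\le j\le6$. The line with $j=0$ is fixed. We first cancel the singularities at the twelve endpoints of the other six.

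Let $p_0$ be one endpoint of the fixed line, and let $U_0$ be the set of views not parallel to its side. For $u\in U_0$, let $q_u$ be the other end of the chord through $p_0$ parallel to $u$. In the coordinates of Section B.2 centered at $p_0$, we have $q_u=(\rho_ur_u,r_u)$ with $r_u>0$.

For $1\le j\le6$ and large $c$, the $j$th kink has an endpoint $p_j=(\delta_j,0)$ with $0<|\delta_j|=O(1/c)$. In coordinates centered at $p_j$, the line from $p_j$ to $q_u$ is $t+a_ur=0$, where

$$
a_u=-\rho_u+\delta_j/r_u .
$$

For large $c$, this line is parallel to no view. The matrix

$$
\Big(\frac1{\rho_u+a_{u'}}\Big)_{u,u'\in U_0}
$$

has diagonal entries $r_u/\delta_j$ and bounded off-diagonal entries. It is therefore invertible for large $c$, with inverse of norm $O(1/c)$.

The values $J_{p_j}(u)$ for $g_c$ are $O(c)$, since its kinks have a fixed direction different from every view. So we can choose $\gamma_u=O(1)$ such that $\sum_{u\in U_0}\gamma_u\sigma(t+a_ur)$ has the same values $J_{p_j}(u)$ as $g_c$, for all $u\in U_0$.

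Do this at all twelve moving endpoints, and call the sum $h'_c$. Both $\|h'_c\|_{\mathcal V}$ and $\sup_Q|h'_c|$ are $O(1)$. Let $F$ consist of the corners, the two endpoints of the fixed line, and all the points $q_u$ constructed from these two endpoints. This finite set does not depend on $c$. For large $c$, the twelve moving points are distinct and lie outside $F$.

No kink of $g_c-h'_c$ is parallel to a view. Each endpoint of a kink either lies in $F$ or is a moving point, and at the moving points all values (6) vanish. By Lemma B.2, each $X_u(g_c-h'_c)$ is piecewise quadratic, with breakpoints only at projections of $F$. Thus the data

$$
y_c=\big(X_u(g_c-h'_c)\big)_{u\in U}
$$

lie in a finite-dimensional space that does not depend on $c$. Let $E$ be the subspace of this space consisting of data attained by shallow networks. Choose a basis of $E$, and a shallow network attaining each basis vector.

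The functions $g_c-h'_c$ are uniformly bounded on $Q$, so $y_c$ is bounded in $E$. Hence a combination $h''_c$ of the chosen networks, with bounded coefficients, has data $y_c$. The network $h_c=h'_c+h''_c$ proves (a).

*Part (b).* Put $e=3w/(2c)$ and $\Delta f(x)=f(x+e)-2f(x)+f(x-e)$. For large $c$, there is a point $x$ with $x\pm e\in Q$ and $c(w\cdot x-b)=3/2$. Since $\psi(0)=\psi(3)=0$ and $\psi(3/2)=5/6$, we have $|\Delta g_c(x)|=5/3$.

The inequality $|\sigma(t+s)-2\sigma(t)+\sigma(t-s)|\le|s|$ gives $|\Delta f(x)|\le3C/(2c)$. Therefore

$$
4\sup_Q|f-g_c|\ge\frac53-\frac{3C}{2c},
$$

which is at least $4/3$ for large $c$. ∎

## Appendix D: Proof of Theorem 5.1

*Part (a).* Suppose the difference $f$ of two such ReLU networks is a ghost for $n$ views. We show that $n\le4(2K+1)^L$. The BW-ReLU case then follows from (2).

**Step 1: Breakpoints along a convex polygon.** Let $\Gamma$ be the boundary of a convex polygon, cut open at a vertex. An affine function is positive on a connected subset of the uncut boundary. So two additional cuts make its ReLU agree with an affine function on each resulting arc.

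Apply this to each neuron of a layer, on each arc produced by the previous layers. Each layer multiplies the number of arcs by at most $2K+1$. It follows that $f$ has at most

$$
B=2\big((2K+1)^L-1\big)
$$

breakpoints in the interiors of the edges of $\Gamma$.

**Step 2: Views at an extreme point.** Let $P$ be the convex hull of the support of $f\mathbf 1_Q$. It is a polygon with nonempty interior. At a vertex $p$, choose affine coordinates centered at $p$ in which, locally,

$$
P=\{(ar,r):r\ge0,\ a_0\le a\le a_k\},\qquad f(ar,r)=f(p)+r\varphi(a).
$$

Here $\varphi$ is continuous and piecewise affine, with interior breakpoints $a_1,\dots,a_{k-1}$. Write $k_p=k$. Since $p$ lies in the support, $f(p)$ and $\varphi$ are not both zero.

Suppose a linear form $\eta$ annihilates a view and is minimized over $P$ only at $p$. Put $\eta(a)=\eta_1a+\eta_2$, which is positive on $[a_0,a_k]$. For small $\varepsilon>0$, the integral of $f\mathbf 1_Q$ over the line $\eta=\varepsilon$ is proportional to

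$$
\varepsilon f(p)\int_{a_0}^{a_k}\frac{da}{\eta(a)^2}+\varepsilon^2G(\eta),\qquad G(\eta)=\int_{a_0}^{a_k}\frac{\varphi(a)}{\eta(a)^3}\,da .
$$

So $f(p)=0$, $\varphi\not\equiv0$ and $G(\eta)=0$. Integrating on each affine piece gives

$$
G(\eta)=\sum_{i=1}^k\frac{a_i-a_{i-1}}{2\,\eta(a_{i-1})\,\eta(a_i)}\left(\frac{\varphi(a_{i-1})}{\eta(a_{i-1})}+\frac{\varphi(a_i)}{\eta(a_i)}\right).
$$

Over the denominator $\prod_{i=0}^k\eta(a_i)^2$, the numerator is homogeneous of degree $2k-1$. It is not identically zero, because the Taylor coefficients of $G(\eta_1,1)$ at $\eta_1=0$ are nonzero multiples of the moments of $\varphi$. Up to scaling, at most $2k_p-1$ forms $\eta$ therefore occur at $p$.

Each of the $2n$ oriented normals to the views is minimized over $P$ at a single vertex or along an edge. Since $P$ has as many edges as vertices, $2n\le\sum_p2k_p$.

**Step 3: Comparing the counts.** Cut off each vertex $p$ of $P$ by a short segment $r=\varepsilon$, and extend the segment slightly at both ends. For sufficiently small cuts and extensions, each segment lies strictly on the inner side of all the other cutting lines. So all the segments lie on the boundary of one convex polygon. Also, $f$ is not identically zero on any of them.

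Let $b_p$ count the breakpoints of $f$ inside the segment at $p$. Then $b_p\ge k_p-1$. If $p$ is not a corner of $Q$, one of the two extensions begins in $Q\setminus P$, where $f=0$. In that case $b_p\ge1$, and so $k_p\le2b_p$. At each of the at most four corners, $k_p\le2b_p+1$. By Steps 1 and 2,

$$
n\le\sum_pk_p\le2B+4=4(2K+1)^L .
$$

*Part (b).* Put the origin at the center of the square. Let $\mathcal D_k$ be the group generated by reflections in the lines at angles $\pi j/k$. Let $\Pi_k$ send each point to the unique point of its orbit in the wedge $W_k$ of angles $[0,\pi/k]$. This map is continuous, preserves length, and is linear on each sector.

Because $m$ is even, $\Pi_m$ is an even map. Its gradient jumps across opposite rays therefore agree, so it is a linear map plus a combination of $m$ ReLUs. On a bounded set, two ReLUs with large biases carry the linear part. One hidden layer of width $m+2$ thus computes $\Pi_m$.

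For $k\ge2$, the restriction of $\Pi_{km}$ to $W_k$ has $m-1$ interior kinks. Each is the intersection of a full line with $W_k$, so this restriction needs width $m+1$. Since $\Pi_{km}\circ\Pi_k=\Pi_{km}$, the first $L-1$ hidden layers compute $\Pi_n$ for $n=m^{L-1}$.

Let $e,e'$ be the unit vectors at angles $\pi/(3n)$ and $2\pi/(3n)$. Use the last hidden layer to form

$$
f(x)=\sigma\big(\tfrac14-e\cdot\Pi_nx\big)-\sigma\big(\tfrac14-e'\cdot\Pi_nx\big).
$$

This function is not zero. For $y\in W_n$, both $e\cdot y$ and $e'\cdot y$ are at least $\|y\|_2/2$. So $f$ is supported in the disk inscribed in the square.

The reflection $T$ in the bisector of $W_n$ preserves $W_n$, normalizes $\mathcal D_n$, and exchanges $e$ and $e'$. Thus $\Pi_nT=T\Pi_n$ and $f\circ T=-f$. Composing $T$ with the rotations in $\mathcal D_n$ shows that $f$ is odd under reflection in each of the $n$ lines at angles $\pi/(2n)+\pi j/n$. Its projections along the normals to these lines vanish. A rotation of the input aligns those normals with $U$. Finally, (3) replaces each ReLU by one BW-ReLU neuron. ∎
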